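# Must a Monomial Learner Estimate the Attribute Noise Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldman and Sloan showed that monomials are PAC learnable under uniform random attribute noise of any unknown rate $\nu<1/2$. This paper gives a short proof of their theorem, including its sample and time bounds. The original algorithm first bounds the noise rate, then collects positive examples, and then estimates the rate. We replace these three stages by a single loop whose stopping test certifies the hypothesis directly. The analysis uses one identity and one application of Hoeffding's Inequality. It also lowers the dependence on the accuracy from $1/\epsilon^3$ to $1/\epsilon^2$.

## 1 Introduction

A learner who sees correct examples of an unknown conjunction has an easy task: it discards each literal that is false in some positive example. If the attributes are flipped at random, this rule eventually discards every literal. The learner must instead compare frequencies. When the noise rate is unknown, it must also decide when it has seen enough data to trust the comparison.

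Goldman and Sloan [5, Theorem 1] give an algorithm for this problem that tolerates any unknown rate $\nu<1/2$. It has sample complexity

$$O\left(\frac{n^2}{(1-2\nu)^2\epsilon^3}\ln\frac n\delta+\frac1{(1-2\nu)^2}\ln\frac{n}{\delta(1-2\nu)}\right),\tag{1}$$

and its running time is $n$ times this quantity. Much of their argument is spent on locating $\nu$ and on obtaining enough positive examples.

In this paper we show that both steps can be dropped. The noise rate is hard to locate when positive examples are rare. But a hypothesis that errs only on positive instances has little error in just that case. The two effects cancel in one inequality, so we need neither a guarantee about $\nu$ nor a separate treatment of rare positive examples. The whole proof is in Section 5. Section 6 briefly revisits the companion negative result of [5].

## 2 The Learning Model

We use Valiant's PAC model [10] and write attribute values as signs, so that an instance is a point $x\in\{-1,1\}^n$. A *literal* is one of the $2n$ functions $\ell(x)=\pm x_i$, and it is true when its value is $1$. A *monomial* is a conjunction of literals, regarded as a function with values in $\{0,1\}$. The empty monomial is TRUE, and a contradictory monomial is FALSE.

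There is an unknown target monomial $c$ and an arbitrary unknown distribution $\mathbf D$ on instances. The error of a hypothesis $h$ is

$$\operatorname{err}(h)=\Pr_{x\sim\mathbf D}[h(x)\ne c(x)],$$

and $h$ is *$\epsilon$-good* if $\operatorname{err}(h)\le\epsilon$. Given $n$ and $0<\epsilon,\delta<1$, the learner must produce an $\epsilon$-good hypothesis with probability at least $1-\delta$. As in [5], the resource bounds are to hold on this same event, and arithmetic has unit cost. In asymptotic bounds we take $\delta\le1/2$.

## 3 Models of Attribute Noise

The *uniform random attribute noise* oracle $\mathrm{URA}_\nu$ draws $x$ from $\mathbf D$ and returns $(z,y)$. Here $y=c(x)$, and $z$ is obtained by negating each coordinate of $x$ independently with probability $\nu$. The learner knows only that $0\le\nu<1/2$. We write

$$\rho=1-2\nu\in(0,1].$$

The *product random attribute noise* oracle $\mathrm{PRA}_\nu$ is the same, except that coordinate $i$ has its own unknown rate $\nu_i\le\nu$. In both models, error is measured on noise-free instances.

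## 4 Review of Earlier Work

Shackelford and Volper [9] learn $k$-DNF formulas under uniform noise of known rate, and Decatur and Gennaro [4] handle product noise of known rates. Later work treats unknown noise when $\mathbf D$ is uniform [2], or when the learner may output a list [3]. For the theorem considered here, the simplest earlier proof we know is the original one. Table 1 compares it with ours.

| | Goldman and Sloan [5] | Section 5 |
|---|---|---|
| Upper bound on $\nu$ | by Theorem 3 of [1] | not needed |
| Supply of positive examples | tail bound and case split | not needed |
| Accurate estimate of $\nu$ | from a second sample | not needed |
| Separate probability arguments | three | one |
| Dependence on $\epsilon$ | $1/\epsilon^3$ | $1/\epsilon^2$ |

Table 1: The ingredients of the two proofs.

Several of our ingredients are borrowed. Keeping the literals that do nearly as well as the best one is Goldman and Sloan's idea, and our identity (2) is an unconditioned form of their equation (4). Bounding the error literal by literal goes back to Valiant [10], and is standard in the statistical query model of Kearns [7]. Repeatedly halving a guess for $1-2\nu$ comes from Angluin and Laird [1]. Spreading the failure probability over geometrically growing samples is standard in sequential estimation (see, e.g., [8]). Our contribution is the stopping test, together with the observation that it certifies the hypothesis even when the guess is wrong.

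## 5 Learning Monomials in a Single Loop

The idea is to give each literal the *score* $s_\ell=\mathrm E[\,y\,\ell(z)\,]$, an average over all examples. Let

$$p=\Pr[c(x)=1],\qquad e_\ell=\Pr[c(x)=1\text{ and }\ell(x)=-1].$$

Given $x$, the expectation of $\ell(z)$ is $\rho\,\ell(x)$. Therefore

$$s_\ell=\rho\,(p-2e_\ell).\tag{2}$$

The literals of the target have $e_\ell=0$, so they share the top score $\rho p$. Any other literal falls behind in proportion to the error it would cause. Our algorithm makes a guess $\theta$ for $\rho$ and measures the scores as finely as that guess requires. It stops when the top score appears to reach $\theta p$.

The only outside result we use is the following [6].

**Lemma 1 (Hoeffding's Inequality)** *The average of $m$ independent copies of a random variable with values in $[-1,1]$ differs from its expectation by $\gamma$ or more with probability at most $2e^{-m\gamma^2/2}$.*

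**Theorem 1** *For every target monomial, every distribution $\mathbf D$, and every unknown $\nu<1/2$, with probability at least $1-\delta$ the algorithm of Figure 1 outputs an $\epsilon$-good monomial after drawing*

$$O\left(\frac{n^2}{\rho^2\epsilon^2}\left(\ln\frac n\delta+\ln\log_2\frac2\rho\right)\right)\tag{3}$$

*examples from $\mathrm{URA}_\nu$ and spending $O(n)$ time on each. In particular, its sample complexity is bounded by (1), and its time complexity by $n$ times (1).*

---

**For** $r=1,2,3,\ldots$

1. Put $\theta=2^{-r}$ and $\gamma=\epsilon\theta/(8n)$. Draw $m_r=\lceil 2\gamma^{-2}\ln(12nr^2/\delta)\rceil$ examples.
2. Let $\hat p$ be the sample average of $y$. For each literal $\ell$, let $\hat s_\ell$ be the sample average of $y\,\ell(z)$. Put $M=\max_\ell\hat s_\ell$.
3. **If** $\hat p=1$, halt and output TRUE.
4. **If** $M\ge\theta\hat p-2\gamma$, halt and output the conjunction $h$ of all literals with $\hat s_\ell\ge M-2\gamma$.

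Figure 1: Learning a monomial with no estimate of the noise rate.

---

**Proof:** Round $r$ computes $2n+1\le3n$ averages. By Lemma 1, the probability that any of them is off by more than $\gamma$ is at most $\delta/(2r^2)$. These bounds sum to less than $\delta$, so we assume from now on that every average is within the $\gamma$ of its round.

If step 3 halts, its output has error $1-p\le\gamma\le\epsilon$. When the target is empty, this happens in the first round. So suppose that $c$ contains a literal. Then the top score is $\rho p$, and hence

$$|M-\rho p|\le\gamma.\tag{4}$$

*Accuracy.* Suppose that step 4 outputs $h$. Each literal of $c$ has $\hat s_\ell\ge\rho p-\gamma\ge M-2\gamma$, and so belongs to $h$. Thus $h$ errs only on positive instances that falsify one of its literals, which gives

$$\operatorname{err}(h)\le p\qquad\text{and}\qquad\operatorname{err}(h)\le\sum_{\ell\in h}e_\ell .$$

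Each literal of $h$ has $s_\ell\ge M-3\gamma\ge\rho p-4\gamma$, which by (2) means $\rho e_\ell\le2\gamma$. Summing over at most $2n$ literals, we get $\rho\operatorname{err}(h)\le4n\gamma$.

The stopping test lets us replace the unknown $\rho$ in this bound by the known $\theta$. Since the test was passed,

$$\theta p\le\theta\hat p+\gamma\le M+3\gamma\le\rho p+4\gamma.$$

The linear inequality $\theta t\le\rho t+4\gamma$ therefore holds at $t=p$. It also holds at $t=0$, and hence at the intermediate point $t=\operatorname{err}(h)$. So

$$\theta\operatorname{err}(h)\le\rho\operatorname{err}(h)+4\gamma\le8n\gamma=\theta\epsilon,$$

and $h$ is $\epsilon$-good.

*Cost.* Once $\theta\le\rho$ the test is passed, because (4) gives $M\ge\theta p-\gamma\ge\theta\hat p-2\gamma$. The algorithm therefore halts by round $R=\lfloor\log_2(2/\rho)\rfloor$. It spends $O(n)$ time per example, and the number of examples is at most

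$$\sum_{r\le R}m_r=O\left(4^R\,\frac{n^2}{\epsilon^2}\ln\frac{nR}\delta\right).$$

Since $4^R\le4/\rho^2$, this proves (3). To deduce (1), put $a=n^2/\epsilon^2$. From $\ln(R/a)\le R/a$ we get

$$a\ln R\le a\ln a+R=O\left(\frac{n^2}{\epsilon^3}\ln\frac n\delta+\ln\frac n{\delta\rho}\right),$$

and $a\ln(n/\delta)$ obeys the same bound. $\square$

**Remark:** Identity (2) requires only that, given $x$, each attribute is flipped with the same fixed probability. The flips within an example may be correlated. The theorem thus also covers the variant mentioned in [5], where with probability $\nu$ one randomly chosen attribute is flipped. In that case $\rho=1-2\nu/n$.

**Remark:** The proof also avoids two small difficulties in the printed argument of [5]. Its estimate of $\nu$ presupposes a nonempty target, whereas our step 3 handles the empty one. Also, its first stage counts literals over all examples, and these counts say nothing about $\nu$ when $\mathbf D$ is uniform. That stage has to be restricted to positive examples, whose cost must then be counted.

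## 6 Unequal Noise Rates

A common rate is essential, as the negative result of [5] shows. Their construction can be verified without a table of probabilities by describing it in terms of noisy copies, much as in [3].

**Theorem 2** *Suppose that a concept class contains the one-literal monomials $x_1$ and $x_2$. No algorithm using $\mathrm{PRA}_\nu$ can guarantee error less than $\nu/2$ with probability greater than $1/2$.*

**Proof:** Make all attributes after the second constant and noise-free. Let $b$ be a uniform sign, and let $b_1,b_2$ be copies of $b$, negated independently with probability $\nu$. Consider the example with attributes $(b_1,b_2)$ and label $(1+b)/2$. It arises from the instance $(b,b_2)$ with target $x_1$ and rates $(\nu,0)$. It also arises from the instance $(b_1,b)$ with target $x_2$ and rates $(0,\nu)$. Hence the learner's output has the same distribution in both cases.

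The two noise-free instances also have the same distribution, and under it the targets disagree with probability $\nu$. No hypothesis has error below $\nu/2$ for both targets, so the two success probabilities sum to at most $1$. $\square$

**Remark:** This is the case worked out in [5]. The statement there covers all "distinct" classes and arbitrary hypotheses, and in that generality it fails. Take instances $u,v,w$ at pairwise Hamming distance at least $50$, the distinct class $\{\{u,v\},\{v,w\}\}$, and $\nu=1/4$. By Lemma 1, rounding a noisy positive example to the nearest of $u,v,w$ recovers it with probability at least $0.99$. A large sample therefore estimates $c(t)\mathbf D(t)$ to within $0.02$ for each $t\in\{u,v,w\}$, with high probability. The set of points whose estimates exceed $0.02$ then has error at most $0.08<\nu/2$.

## 7 Closing Thoughts

The algorithm of Figure 1 may stop with a guess $\theta$ far above $\rho$. If $p=0$, for instance, it stops at once. All that it establishes about the noise is $(\theta-\rho)p\le4\gamma$, and this suffices because its error is at most $p$. It would be interesting to know which other learners with one-sided error admit a stopping test of this kind.
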